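# SELECTION OF VARIABLES IN APPROXIMATE FACTOR MODELS: HOW MUCH CAN A LARGE NUMBER OF VARIABLES HURT?

Claude

*Autonomous unpublished manuscript*

ABSTRACT: When the disturbances of an approximate factor model are strongly cross-correlated, the principal components of a well chosen subset of the variables can be far more accurate than those of the whole panel. This paper determines how closely the best subset can be matched from T observations. Suppose that each of N disturbances is strongly correlated with at most M of the disturbances, in unknown positions, and weakly correlated with the rest. The mean squared error of principal components may then exceed that of the best subset by an amount of order M/N. A polynomial-time estimator is constructed which reduces this excess to $\sqrt{M\log N/(NT)}$, apart from terms of order $1/N$ and $\log N/T$. The number M may exceed T and may be proportional to N, in which case principal components can be inconsistent. A matching lower bound, including the logarithm, is proved when M is polynomially larger than $\sqrt T$. The method also yields an estimate of the noise to signal ratio and a rule for selecting a small number of variables.

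## 1. Introduction

This paper concerns the choice of variables in the model

(1) $X = FB' + n$

(2) $y = F\beta + v$

The T×N matrix X holds the observed panel and has rows $x_t'$. The T×k matrix F holds the latent factors $f_t'$, the N×k matrix B holds the loadings $b_i'$, and n holds the disturbances $n_t'$. The series $y_t$ is to be forecast. All variables have zero means and time-invariant second moments, $E(f_tf_t')=I_k$, and $f_t$, $n_t$ and $v_t$ are mutually uncorrelated. We write $\Psi=E(n_tn_t')$, $\Omega=BB'+\Psi$ and $\hat\Omega=X'X/T$.

The standard theory of principal component estimation (Chamberlain, G. and M. Rothschild (1983), Stock, J. H. and M. W. Watson (2002), Bai, J. (2003)) suggests using as many variables as possible. Experience has been different. Boivin, J. and S. Ng (2006) and Inklaar, R., J. Jacobs and W. Romp (2003) report that about forty selected series do as well as panels several times larger, and the simulations of Boivin and Ng show that additional series can do harm. Heaton, C. and V. Solo (2006) trace this to the noise to signal ratio $\rho=\|\Psi\|/\lambda_k(\Omega)$, which bounds the order of the mean squared error of population principal components and need not fall as variables are added. Their analysis leaves two practical problems. It estimates only a lower bound on ρ, and it gives no way of finding the variables that should be kept. In both cases the obstacle is that the factors are not observed, so competing estimates cannot be scored against them.

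Later work treats parts of the selection problem. Choi, I. (2012) and Bai, J. and Y. Liao (2013) weight the variables by an estimate of $\Psi^{-1}$. The result closest to ours is that of Li, Q., G. Cheng, J. Fan and Y. Wang (2018), who show that additional variables are beneficial when such weights are used. For an unknown pattern of correlation this approach relies on the thresholding estimator of Fan, J., Y. Liao and M. Mincheva (2013). It requires Ψ to have bounded eigenvalues and to be consistently estimable in spectral norm. With M non-zero entries per row, the second requirement is $M\sqrt{\log N/T}\to0$. The strongly correlated panels in which selection matters most are therefore excluded.

Lin, J. and G. Michailidis (2019) allow stronger correlation through a sparse autoregression, and Farnè, M. and A. Montanari (2024) estimate factor models by a low rank plus sparse decomposition. Bai, J. and S. Ng (2008) select variables by their association with an observed target. Barigozzi, M., D. Fresoli and E. Ruiz (2026) compare the mean squared errors of several methods of factor extraction. As far as we know, no earlier estimator is guaranteed to match the best subset under strong correlation of unknown form, and no lower bound for this problem has been given.

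The objective of this paper is to supply both. Suppose that each row of Ψ has at most M unrestricted entries, and that its other entries have absolute sum at most R. We construct an estimator whose error is at most

$$\text{(error of the principal components of the best subset)}+C\left(\frac RN+\sqrt{\frac MN\cdot\frac{\log N}{T}}+\frac{\log N}{T}\right).$$

The best subset is taken among all subsets in which the first k components remain strong, and it may be chosen with knowledge of F. Principal components of the whole panel can instead pay $(M+R)/N$. We then prove that, over a wide range of (N, T, M, R), no estimator has a remainder of smaller order. Thus diffuse weak correlation must be paid for in full, while most of the cost of strong correlation can be removed.

## 2. Theory

The theory has five parts. The first states the assumptions and the benchmark. The second shows that the sample covariances between the variables and the unobserved factors can be recovered with an error smaller than ordinary sampling error. The third uses this to turn factor estimation into a regression problem. The fourth gives a better remainder when the best subset is large. The fifth gives the lower bounds.

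For a matrix A with rows $a_i'$, $\|A\|$ is the spectral norm, $\|A\|_F$ the Frobenius norm and $\|A\|_{\max}$ the largest absolute entry. We also write $|A|_\infty=\max_i\|a_i\|$ and $|A|_1=\sum_i\|a_i\|$. The projection onto the column space of A is $P_A$.

### 2.1 Strong and Weak Disturbance Cross-Correlation

Assumptions

1. $E(x_{it}^2)\le1$ for all i, $E(y_t^2)\le 1$, and $B'B\ge dN I_k$ for some $d>0$.
2. In each row of Ψ, after the M entries of largest absolute value are deleted, the remaining entries have absolute sum at most R.
3. There is a constant κ such that every fixed linear combination $u_t$ of $f_t$, $n_t$ and $v_t$ satisfies
$$P\Big(\Big|T^{-1}\sum_t u_t^2-Eu_t^2\Big|>\delta Eu_t^2\Big)\le2\exp(-T\delta^2/\kappa),\qquad 0<\delta\le1 .$$

Assumption 2 covers the setting of Section 2.5 of Heaton and Solo, in which a single group of $M_N$ disturbances is strongly correlated and R is bounded. Here every disturbance may have its own set of partners. With $M=0$ it is their condition on the largest absolute row sum. Assumption 3 allows serial dependence. It holds for a stationary Gaussian process whose spectral density matrix is bounded by a multiple of its covariance matrix (Basu, S. and G. Michailidis (2015)), and it holds with $\kappa=8$ for independent Gaussian observations.

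We define

$$\epsilon=\sqrt{\frac{\log N}{T}},\qquad \bar\rho=\frac{M+R}{N},\qquad \eta=\frac RN+\epsilon\sqrt{\frac MN}+\epsilon^2 .$$

The absolute row sums of Ψ are at most $M+R$, so $\|\Psi\|\le N\bar\rho$ and $\rho\le\bar\rho/d$.

Let $\tilde F=F(F'F/T)^{-1/2}$. The error of a T×k estimate G is measured by

$$\ell(G)=T^{-1}\|\tilde F-P_G\tilde F\|_F^2 .$$

This is k minus the sum of the squared sample canonical correlations between G and F.

For a subset S of the variables, let $G_S$ be its first k sample principal components, scaled so that $G_S'G_S/T=I_k$. Let $\rho_S=\|\Psi_S\|/\lambda_k(\Omega_S)$ be its noise to signal ratio. Fix a number $L\ge\sqrt{k/d}$ and call S *admissible* if

$$\lambda_k(\hat\Omega_S)\ge k|S|/L^2 .$$

For standardised variables this says that the k-th component explains at least a fixed share of the variance of the subset. It places no restriction on the size of S. If S is admissible then $G_S=XW$ for a matrix W, supported on S, with

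(3) $\|W\|_F^2\le k/\lambda_k(\hat\Omega_S)\le L^2/|S|$ and $|W|_1\le\sqrt{|S|}\,\|W\|_F\le L$.

The following example shows what is at stake. Take one Gaussian factor, equal loadings and independent noise in each variable. Divide half of the variables into clusters of size M and add an independent shock to each cluster. Suppose that M/N is at least $\epsilon^2$ and is less than a small constant. By Lemma 4 of the Appendix, the first principal component of the whole panel has error of order M/N, while that of the unclustered half has error $O_p(1/N+\epsilon^4)$.

### 2.2 Sample Loadings and the Noise to Signal Ratio

If F were observed we could compute the sample loadings $\tilde B=X'\tilde F/T$. These differ from B by sampling error of order ε. We take $\tilde B$ as the target of estimation, because $\tilde B$ and $\hat\Omega$ determine the distance from $\tilde F$ of every linear combination of the variables.

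For a symmetric matrix A let $\mathrm{pc}(A)=Q\Lambda^{1/2}$, where Λ holds the k largest eigenvalues of A (replaced by zero if negative) and Q holds their eigenvectors. Let $\mathrm{clip}_\zeta$ truncate each entry of a matrix to $[-\zeta,\zeta]$. Start from the usual loadings $B_0=\mathrm{pc}(\hat\Omega)$ and compute

(4) $B_{j+1}=\mathrm{pc}\big(B_jB_j'+\mathrm{clip}_{2^{-j}}(\hat\Omega-B_jB_j')\big),\qquad j=0,\dots,j^*.$

Here $j^*$ is the largest integer with $2^{-j^*}\ge K\epsilon$, and K is a tuning constant. Put $\hat B=B_{j^*+1}$. This takes $O(\log T)$ eigendecompositions and uses neither M nor R.

Recursion (4) is a version of the alternating method of Netrapalli, P., U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain (2014) for separating a low rank matrix from a sparse one, with soft thresholding as in Cai, H., J. Liu and W. Yin (2021). What we need from it is an entrywise error below the entrywise noise level ε.

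Define the observable criterion

$$J(W)=\operatorname{tr}(W'\hat\Omega W)-2\operatorname{tr}(W'\hat B)+k .$$

In Theorems 1 to 3, K is any constant exceeding a value $K_0(k,d,\kappa)$. The positive constants $c_0$ and C depend only on k, d, κ, L and the tuning constants.

**Theorem 1**

Let Assumptions 1 to 3 hold with $\bar\rho\le c_0$ and $\epsilon\le c_0$. With probability at least $1-C/N$ there is an orthogonal matrix O such that

(a) $|\hat B-\tilde BO|_\infty\le C\eta$;

(b) $\big|J(W)-T^{-1}\|XW-\tilde FO\|_F^2\big|\le C\eta\,|W|_1$ for all N×k matrices W;

(c) $|\hat\rho-\rho|\le C\eta$, where $\hat\rho=\|\hat\Omega-\hat B\hat B'\|/\lambda_k(\hat\Omega)$.

Proofs: See Appendix

Part (b) holds for all W simultaneously, so the weights may depend on the data in any way. Part (c) gives $\hat\rho/\rho\to1$ in probability whenever ρ is of order M/N and dominates $R/N+\epsilon^2$. This is the case in which strong correlation is the main source of error.

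### 2.3 Estimated Weights and the Best Subset

Let $\hat W$ minimise the convex function $J(W)$ subject to $|W|_1\le L$, and put $\hat F=X\hat W$. The constraint is the gross exposure constraint used for portfolios by Fan, J., J. Zhang and K. Yu (2012).

The minimisation can also be carried out by adding one variable at a time, using the Frank–Wolfe method (see Jaggi, M. (2013)). Put $W_0=0$. At step $q\ge0$, find the row $r_i'$ of $\hat B-\hat\Omega W_q$ with the largest norm. Let $V_q$ have i-th row $Lr_i'/\|r_i\|$ and zeros elsewhere (take $V_q=W_q$ if $r_i=0$). Then put

$$W_{q+1}=W_q+\frac{2}{q+2}(V_q-W_q).$$

The matrix $W_q$ uses at most q variables.

To describe performance on new observations, let $\mathrm{mse}(W)=E\|W'x_t-O'f_t\|^2$, with W and O held fixed. Let $\mathrm{mse}^*$ be its minimum over $|W|_1\le L$, which does not depend on O.

**Theorem 2**

Under the conditions of Theorem 1, the following hold with probability at least $1-C/N$.

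(a) For every $G=XW$ with $G'G/T=I_k$ and $|W|_1\le L$, we have $\ell(\hat F)\le\ell(G)+C\eta$. In particular,
$$\ell(\hat F)\le\min_{S\text{ admissible}}\ell(G_S)+C\eta .$$

(b) $\ell(\hat F)\le C\big(\min_{S\text{ admissible}}\rho_S+\eta\big)$.

(c) For every $q\ge1$, parts (a) and (b) hold for $XW_q$ in place of $\hat F$ if $32L^2/(q+2)$ is added to the right hand side.

(d) $\mathrm{mse}(\hat W)\le\mathrm{mse}^*+C\eta$. With $\hat\beta=\hat F'y/T$, and with the estimates held fixed,
$$E(\hat\beta'\hat W'x_t-\beta'f_t)^2\le C(\mathrm{mse}^*+\eta).$$

Proofs: See Appendix

The benchmark in part (a) has coefficient one. Besides the principal components of subsets, it includes every weighting scheme that satisfies the constraint, however the weights were obtained. Part (b) replaces the noise to signal ratio of the whole panel by the smallest ratio among its admissible subsets.

The theorem requires no relation between M and T. If M is a small fixed fraction of N, then principal components are inconsistent in the example of Section 2.1, while $\hat F$ is consistent provided that $\log N/T\to0$.

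Once a panel satisfies the assumptions, further variables may be added under much weaker conditions.

**Corollary to Theorem 2**

Let $z_{1t},\dots,z_{Pt}$ be further variables with variances at most one. Suppose that Assumption 3 holds with them included, and that each vector $E(n_tz_{lt})$ satisfies the condition placed on a row in Assumption 2. Apply the procedure to the panel formed from P copies of each $x_{it}$ and one copy of each $z_{lt}$. Then Theorem 2 applies, covering subsets of all N+P variables, with $(N,M,R,d)$ replaced by $(P(N+1),\,P(M+1),\,PR,\,d/2)$.

Proof: See Appendix

The number P enters the remainder only through $\log P$. Nothing is assumed about the loadings of the new variables or about their correlations with each other. They may be irrelevant series, near duplicates of one another, or leads and lags of the original variables. In the last case the benchmark includes dynamic filters of the panel.

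### 2.4 Large Subsets

A smaller remainder is possible when the comparison is with large subsets and bounds M and R are available. For a sufficiently large constant $K_1$ put

$$\zeta=K_1(\epsilon+R/N),\qquad \mu=2M\zeta+R,\qquad \hat\Psi=(\hat\Omega-\hat B\hat B')-\mathrm{clip}_\zeta(\hat\Omega-\hat B\hat B').$$

Let $\check W$ minimise

$$J_2(W)=\|\hat B'W-I_k\|_F^2+\operatorname{tr}\big(W'(\hat\Psi+\mu I)W\big)$$

subject to $|W|_1\le L$. This is a ridge form of generalised least squares with a thresholded covariance matrix. We do not require $\hat\Psi$ to be consistent in spectral norm.

**Theorem 3**

Under the conditions of Theorem 1, with probability at least $1-C/N$, the function $J_2$ is convex and every admissible S satisfies

$$\ell(X\check W)\le2\,\ell(G_S)+C\left(\frac{M\epsilon+R}{|S|}+\epsilon^2\right).$$

Proof: See Appendix

To compare the rates, take the example of Section 2.1 with T of order N and M of order $N^{1-\alpha}$, where $0\le\alpha<1$. Ignoring logarithms, principal components have error $N^{-\alpha}$, Theorem 2 gives $N^{-(1+\alpha)/2}$, and Theorem 3 gives $N^{-\alpha-1/2}+N^{-1}$. For $\alpha\ge1/2$ the rate of a strict factor model is therefore restored.

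### 2.5 Lower Bounds

We now take $k=1$, $d=1/10$, $\kappa=8$ and $L=4$. Fix $\gamma>0$, suppose that $T\ge N^\gamma$, and let N be sufficiently large. In this subsection the positive constants c and C depend only on γ.

Call a remainder Δ *unavoidable* if the following holds for every estimator $\bar F$, linear or not. There is a model with independent Gaussian observations which satisfies Assumptions 1 to 3 and $\Psi\ge I/4$, and there is a non-random subset S, such that with probability at least 1/3

$$S\text{ is admissible},\qquad \ell(\bar F)\ge c\Delta,\qquad \ell(G_S)\le C\Delta/\log N .$$

An unavoidable remainder cannot be removed by multiplying the benchmark by a constant. Nor does it arise from choosing S with hindsight.

**Theorem 4**

(a) If $\max(N^\gamma\sqrt T,\,N\epsilon^2)\le M\le N$, then $\Delta=\epsilon\sqrt{M/N}$ is unavoidable, even with $R=0$.

(b) If $M\ge\max(\sqrt T\log^3N,\,N\epsilon^2)$ and $\sqrt{MN}\le m\le N/32$, then $\Delta=M/(m\sqrt T\log N)$ is unavoidable, even with $R=0$ and $|S|\ge m$.

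(c) If $\max(\log N,\,N\epsilon^2)\le R\le N$, then $\Delta=R/N$ is unavoidable, even with $M=0$.

Proofs: See Appendix

In the range of part (a), the term $\epsilon\sqrt{M/N}$ dominates both $\epsilon^2$ and $\log N/N$. Parts (a) and (c) and Theorem 2 therefore show that, in this range and for $\bar\rho\le c_0$, the smallest attainable remainder has exactly the order

$$\frac RN+\sqrt{\frac{M\log N}{NT}} .$$

Part (b) shows that the term $M\epsilon/|S|$ in Theorem 3 is optimal up to a factor $\log^{3/2}N$. It also shows that the restriction of M to about $\sqrt T$ in the literature on efficient weighting cannot be removed by a better method. With T of order N and $M\ge\sqrt T\log^3N$, no estimator is always within a constant factor of the best subset.

## 3. Discussion and Conclusions

How much a large number of variables can hurt depends on the kind of correlation that they bring with them. Principal components do not distinguish a few large entries in a row of Ψ from many small entries with the same sum. The data do distinguish them. Large entries can be located, and the error that they cause can be reduced to that of the best subset plus the geometric mean of M/N and $\log N/T$. Many small entries can instead imitate a change in the factor itself. The two models used to prove Theorem 4(c) give the same distribution to the observations, so no sample size removes the term R/N.

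The results also separate the number of variables that should be collected from the number that should appear in an index. A large panel makes M/N and R/N small, and so allows every candidate index to be scored accurately. The index can then be short. By Theorem 2(c), q variables come within $O(1/q+\eta)$ of the best admissible subset of any size. This is consistent with the reported success of small selected panels, and it provides a rule for selecting them that needs no target series.

Some limits should be stated. The factors are assumed to be strong in the original panel, and k is taken as known. The constants have not been optimised, and the choice of the tuning constants in small samples has not been studied. The lower bounds are proved for one factor, and the bounds for large subsets differ by a logarithmic factor.

## Appendix – Proofs of Theorems

The value of C may change from line to line, and $c_0$ is taken as small as each step requires. We often use

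(A1) $\epsilon\sqrt{\bar\rho}+\epsilon^2\le2\eta$.

We also use the following property of clipping. If $\|U\|_{\max}\le\zeta$, then

(A2) $\mathrm{clip}_\zeta(U+\Psi)=U+E$, where $|E_{il}|\le\min(|\Psi_{il}|,2\zeta)$.

This holds because clipping fixes U, is 1-Lipschitz and takes values in $[-\zeta,\zeta]$. By Assumption 2, the absolute row sums of E are at most $\min(M+R,\,2M\zeta+R)$.

The proofs use six lemmas. The sampling device in Lemma 1 is Maurey's, in the form used by Oliveira, R. I. (2016). Lemma 3 is a row-wise perturbation bound of the kind studied by Fan, J., W. Wang and Y. Zhong (2018). The proof of Theorem 4 combines the lower bound for convex aggregation (Tsybakov, A. B. (2003)) with moment matching (Lepski, O., A. Nemirovski and V. Spokoiny (1999)). Hiding the position of an atom is also the source of the lower bounds for estimating a null distribution in Cai, T. T. and J. Jin (2010).

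**Lemma 1:** Let Σ and $\hat\Sigma$ be the population and sample second moment matrices of $(f_t',x_t',n_t',v_t)'$. Under Assumptions 1 and 3 with $\epsilon\le c_0$, with probability at least $1-1/N$,

$$\big|(a'\hat\Sigma a)^{1/2}-(a'\Sigma a)^{1/2}\big|\le C\epsilon|a|_1\quad\text{for all vectors }a.$$

In particular $\|\hat\Sigma-\Sigma\|_{\max}\le C\epsilon$.

**Proof of Lemma 1:** The dimension is at most 4N and the diagonal entries of Σ are at most one. Put $\delta_s=C_1\epsilon\sqrt s$ for $2\le s\le\bar s=\lfloor(C_1\epsilon)^{-2}\rfloor$.

For each set of s coordinates, take a 1/4-net of at most $9^s$ points in the unit sphere of the norm defined by Σ. Vectors of zero variance may be ignored, since their sample variance is zero almost surely. The norm of a quadratic form is at most twice its largest absolute value on such a net. By Assumption 3,

$$|a'(\hat\Sigma-\Sigma)a|\le\delta_s\,a'\Sigma a$$

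for all these s and all a with at most s non-zero entries, except with probability $\sum_s2(36N)^sN^{-C_1^2s/(4\kappa)}$. This is at most 1/N if $C_1$ is large.

Each of the matrices $A=\delta_s\Sigma\pm(\hat\Sigma-\Sigma)$ is then non-negative on such vectors and has diagonal entries at most $2\delta_s$. Let $|a|_1=1$ and $V=a'\Sigma a\le1$. Let $\bar a$ be the mean of s independent random vectors, each equal to $\operatorname{sign}(a_i)$ times the i-th unit vector with probability $|a_i|$. Then

$$0\le E(\bar a'A\bar a)\le(1-1/s)\,a'Aa+2\delta_s/s .$$

Hence $|a'\hat\Sigma a-V|\le\delta_s(V+4/s)$.

If $2/V\le\bar s$, take $s=\lceil2/V\rceil$ to obtain the bound $C\epsilon\sqrt V$. Otherwise take $s=\bar s$ to obtain $C\epsilon^2$. In either case the square roots differ by at most $C\epsilon$. The entrywise bound follows by polarisation. #

**Lemma 2:** Let $Z=\hat\Omega-\tilde B\tilde B'-\Psi$. Under the conditions of Theorem 1, with probability at least $1-C/N$, the conclusion of Lemma 1 holds and

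$$|\tilde B-B|_\infty\le C\epsilon,\qquad \|Z\|_{\max}\le C\epsilon,\qquad |Z\tilde B|_\infty\le CN\eta,\qquad \|\hat\Omega-\tilde B\tilde B'-n'n/T\|_{\max}\le C\epsilon^2 .$$

**Proof of Lemma 2:** Put $V=n'\tilde F/T$. Lemma 1 gives $\|F'F/T-I\|\le C\epsilon$ and $|V|_\infty\le C\epsilon$. Direct calculation gives

$$\tilde B=B(F'F/T)^{1/2}+V,\qquad \hat\Omega-\tilde B\tilde B'=n'n/T-VV'.$$

These identities yield all the bounds except the third.

Write $Z_0=n'n/T-\Psi$, so that $Z\tilde B=Z_0B+Z_0(\tilde B-B)-VV'\tilde B$. The last two terms have rows of norm at most $CN\epsilon^2$. Each entry of $Z_0B/N$ is the error of a sample covariance between some $n_{it}$ and a coordinate of $B'n_t/N$. That coordinate has variance at most $\|\Psi\|/N\le\bar\rho$. Apply Assumption 3 to the sum and the difference of the two standardised variables, and take a union bound over the Nk entries. With probability at least $1-C/N$, every entry is at most $C\epsilon\sqrt{\bar\rho}$ in absolute value. Now use (A1). #

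**Lemma 3:** Let A be N×k with $|A|_\infty\le2$ and $A'A\ge(dN/4)I$. Let H be symmetric with absolute row sums at most $dN/16$. Then for some orthogonal O,

$$|\mathrm{pc}(AA'+H)-AO|_\infty\le C|HA|_\infty/N .$$

**Proof of Lemma 3:** Write $A^+=Q\Lambda^{1/2}=\mathrm{pc}(AA'+H)$ and $h=|HA|_\infty/N$. Since $\|H\|\le dN/16$, Weyl's inequality gives $\Lambda\ge(dN/8)I$. The eigenvector equation gives

$$A^+=AG+D,\qquad G=A'A^+\Lambda^{-1},\qquad D=HA^+\Lambda^{-1},$$

and $\|G\|\le\|A\|\,\|\Lambda^{-1/2}\|\le C$. Substituting the first equation into the third gives $D=HAG\Lambda^{-1}+HD\Lambda^{-1}$. Thus $|D|_\infty\le Ch+|D|_\infty/2$, and so $|D|_\infty\le Ch$.

Next, $G'G\Lambda=(AG)'A^+=\Lambda-D'A^+$. Therefore

$$\|G'G-I\|\le\|D\|\,\|\Lambda^{-1/2}\|\le Ch .$$

The orthogonal factor O in the polar decomposition of G satisfies $\|G-O\|\le\|G'G-I\|$. The result follows from $A^+-AO=A(G-O)+D$. #

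**Lemma 4:** Let $k=1$, and suppose that the variables in S have a common loading $b\ge1/2$. Let $\bar x$ and $\bar n$ be the T-vectors of their average observations and average disturbances, and put $r=\|\Psi_S\|/|S|+\epsilon^2$. If r is below a small constant, then on the event of Lemma 1

$$\lambda_1(\hat\Omega_S)\ge|S|/9,\qquad \sin\angle(G_S,\bar x)\le Cr,\qquad \ell(G_S)\le C\big(r^2+\|\bar n\|^2/T\big).$$

**Proof of Lemma 4:** Lemma 1 gives $\|n_S\|^2/(T|S|)\le Cr$. Hence $\|\bar n\|^2/T\le Cr$, and $\bar x=bF+\bar n$ satisfies $\|\bar x\|^2/T\ge1/9$. Because the loadings are equal,

$$\frac{X_SX_S'}{T|S|}=\frac{\bar x\bar x'}{T}+\Xi,\qquad \Xi=\frac{n_S(I-\mathbf 1\mathbf 1'/|S|)n_S'}{T|S|}.$$

The matrix Ξ is positive semi-definite with norm at most Cr. The largest eigenvalue of the left hand side is thus at least 1/9. By the eigenvector equation, the component of its unit eigenvector orthogonal to $\bar x$ has norm at most $9\|\Xi\|$. This eigenvector is proportional to $G_S$. Finally, $\sin\angle(\bar x,F)\le\|\bar n\|/\|\bar x\|$, and the sine of the angle between two lines is a metric. #

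**Lemma 5:** Let $\tau>0$, let $p\ge2$ and $s\ge1$ be integers, and put $\delta=8p/(s\tau)$. There are probability laws $\pi_\theta$ on $[-\tau,\tau]$, indexed by $\theta\in\{-1/(s+1),\,0,\,1/s\}$, which have the same first p moments, mean zero and variance at most $\delta\tau^2$, and which satisfy $\pi_\theta(\{\theta\})\ge1-\delta$.

**Proof of Lemma 5:** If $\delta\ge1$, take each law to be the unit mass at zero. Otherwise $|\theta|\le1/s\le\tau/2$.

Bernstein's inequality states that a polynomial φ of degree at most p satisfies $|\varphi'(x)|\le p(\tau^2-x^2)^{-1/2}\sup_{[-\tau,\tau]}|\varphi|$ for $|x|<\tau$. Hence $|\varphi(\theta)-\varphi(0)|\le(\delta/4)\sup|\varphi|$. By the Hahn–Banach and Riesz theorems there is a signed measure $\sigma_\theta$ on $[-\tau,\tau]$, of total variation at most δ/4, with

$$\int\varphi\,d\sigma_\theta=\varphi(\theta)-\varphi(0)$$

for all such φ. Take $\sigma_0=0$.

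Let σ be the sum of the measures $|\sigma_\theta|$ and of their reflections about zero. Its mass $\|\sigma\|$ is at most δ. Writing $[\theta]$ for the unit mass at θ, put

$$\pi_\theta=\frac{[\theta]-\sigma_\theta+\sigma}{1+\|\sigma\|}.$$

This measure is non-negative, and $\int\varphi\,d\pi_\theta=(\varphi(0)+\int\varphi\,d\sigma)/(1+\|\sigma\|)$ does not depend on θ. Taking $\varphi=1,x,x^2$ gives the total mass, the mean and the variance. The mass at θ is at least $1/(1+\delta)$. #

**Lemma 6:** Let $\Sigma\ge(3/4)I$, and let E have ones in two symmetric off-diagonal positions and zeros elsewhere. Let π and π′ be laws on $[-\tau,\tau]$, where $\tau=1/(4\sqrt T)$, with the same first p moments. Then the mixtures of $N(0,\Sigma+\theta E)^{\otimes T}$ over $\theta\sim\pi$ and over $\theta\sim\pi'$ are within $2^{-p}$ in total variation.

**Proof of Lemma 6:** The matrix $\Sigma^{-1/2}E\Sigma^{-1/2}$ has two non-zero eigenvalues $\alpha_1,\alpha_2$, each of modulus at most 4/3. Let $\Lambda_\theta$ be the likelihood ratio with respect to $\theta=0$. Gaussian integration gives

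$$E_0(\Lambda_\theta\Lambda_{\theta'})=\prod_{l=1}^2(1-\theta\theta'\alpha_l^2)^{-T/2}=\sum_{j\ge0}a_j(\theta\theta')^j,$$

with all $a_j\ge0$. Consequently

$$E_0\Big(\int\Lambda_\theta\,d(\pi-\pi')\Big)^2=\sum_{j>p}a_j\Big(\int\theta^j\,d(\pi-\pi')\Big)^2\le4^{-p}\sum_ja_j(4\tau^2)^j\le4^{-p}\Big(1-\frac4{9T}\Big)^{-T}\le2\cdot4^{-p}.$$

The total variation distance is at most half the square root of this quantity. #

**Proof of Theorem 1:** We work on the event of Lemma 2, where $|\tilde B|_\infty\le3/2$ and $\tilde B'\tilde B\ge(dN/2)I$. Put

$$e_j=\min_O|B_j-\tilde BO|_\infty,\qquad \zeta_j=2^{-j},\qquad a=\sqrt d/8\le1/8 .$$

If $e_j\le a$, then $B_j$ satisfies the conditions on A in Lemma 3.

Call j *good* if $e_j\le a\zeta_j$. Lemma 3 with $A=\tilde B$ and $H=\Psi+Z$ gives $e_0\le C(\bar\rho+\epsilon)$, so 0 is good.

Suppose that $j\le j^*$ is good. The matrix $U=\tilde B\tilde B'-B_jB_j'+Z$ satisfies $\|U\|_{\max}\le4e_j+C\epsilon\le\zeta_j$, provided that $K_0$ is large. Since $\hat\Omega-B_jB_j'=U+\Psi$, equation (A2) gives

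$$B_{j+1}=\mathrm{pc}(\tilde B\tilde B'+Z+E).$$

The absolute row sums of $Z+E$ are at most $N(C\epsilon+\bar\rho)\le dN/16$, and $|E\tilde B|_\infty\le2(2M\zeta_j+R)$. Lemmas 2 and 3 therefore give

(A3) $e_{j+1}\le C_2(\eta+\zeta_jM/N)\le C_2\eta+a\zeta_j/4$.

If $j^*$ is good, then $\zeta_{j^*}<2K\epsilon$ and the first inequality in (A3) proves part (a).

Otherwise there is a good $j<j^*$ such that $j+1$ is not good. Then $e_{j+1}>a\zeta_j/2$, and (A3) implies $\zeta_j<4C_2\eta/a$ and $e_{j+1}\le2C_2\eta$. At each later step $l\ge j+1$, apply Lemma 3 with $A=B_l$ and with H equal to the clipped matrix, whose absolute row sums are at most $N\zeta_l$. This gives $e_{l+1}\le e_l+C\zeta_l$. Since $\sum_{l>j}\zeta_l\le\zeta_j\le C\eta$, induction shows that $e_l\le C\eta\le a$ throughout, so the lemma applies at every step. This proves (a).

The difference in part (b) equals $2|\operatorname{tr}W'(\hat B-\tilde BO)|$, which is at most $2|W|_1|\hat B-\tilde BO|_\infty$.

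For (c), part (a) and Lemma 2 give $\|\hat\Omega-\hat B\hat B'-n'n/T\|\le CN\eta$. Lemma 1 shows that $\|n'n/T\|^{1/2}$ and $\|\Psi\|^{1/2}$ differ by at most $C\epsilon\sqrt N$. By (A1), the numerators of $\hat\rho$ and ρ therefore differ by at most $CN\eta$. The denominators differ by at most $CN\epsilon$, and $\lambda_k(\Omega)\ge dN$. Since $\rho\epsilon\le C\eta$, the result follows. #

**Proof of Theorem 2:** Write $\mathrm{mse}_T(W)=T^{-1}\|XW-\tilde FO\|_F^2$, and note that $\ell(XW)\le\mathrm{mse}_T(W)$ for every W. By Theorem 1(b) and the definition of $\hat W$,

(A4) $\mathrm{mse}_T(\hat W)\le\mathrm{mse}_T(W)+C\eta$ whenever $|W|_1\le L$.

For G as in part (a), put $H=G'\tilde FO/T$. Then $\|H\|\le1$, so $|WH|_1\le L$. Also $XWH=P_G\tilde FO$, so $\mathrm{mse}_T(WH)=\ell(G)$. Thus (A4) and (3) prove (a).

For (b), let $G_S=XW$ as in (3). By the symmetry of canonical correlations and Lemma 1,

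$$\ell(G_S)=T^{-1}\|(I-P_F)G_S\|_F^2\le T^{-1}\|nW\|_F^2\le2\operatorname{tr}(W'\Psi W)+C\epsilon^2\le2L^2\|\Psi_S\|/|S|+C\epsilon^2 .$$

Since $\lambda_k(\Omega_S)\le|S|$, this is at most $C(\rho_S+\epsilon^2)$. Now apply (a).

For (c), put $h_q=J(W_q)-J(\hat W)$ and $g_q=2/(q+2)$. The matrix $V_q$ minimises the linearisation of J at $W_q$ over the constraint set. The diagonal entries of $\hat\Omega$ are at most 2, so $T^{-1}\|X(V_q-W_q)\|_F^2\le8L^2$. Convexity then gives

$$h_{q+1}\le(1-g_q)h_q+8L^2g_q^2 .$$

By induction $h_q\le32L^2/(q+2)$ for $q\ge1$. Hence (A4) holds for $W_q$ with this term added.

For (d), apply Lemma 1 to each column and use $T^{-1/2}\|\tilde F-F\|_F\le C\epsilon$. This gives

(A5) $\big|\mathrm{mse}_T(W)^{1/2}-\mathrm{mse}(W)^{1/2}\big|\le C\epsilon$ whenever $|W|_1\le L$.

The matrix $B(B'B)^{-1}O$ satisfies the constraint, because $L\ge\sqrt{k/d}$. Hence $\mathrm{mse}^*\le k\bar\rho/d$. By (A4), (A5) and (A1), $\mathrm{mse}_T(\hat W)\le\mathrm{mse}^*+C\eta$. A second use of (A5) gives

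$$\mathrm{mse}(\hat W)\le\mathrm{mse}^*+C\eta+C\epsilon\sqrt{\bar\rho+\eta}+C\epsilon^2\le\mathrm{mse}^*+C\eta .$$

For the forecast, note that $\|\beta\|\le1$ and

$$\hat\beta-O'\beta=T^{-1}(\hat F-\tilde FO)'F\beta+O'\big[(F'F/T)^{1/2}-I\big]\beta+T^{-1}\hat W'X'v .$$

By Lemma 1 this has norm at most $C(\mathrm{mse}_T(\hat W)^{1/2}+\epsilon)$. The forecast deviation equals $\hat\beta'(\hat W'x_t-O'f_t)+(\hat\beta-O'\beta)'O'f_t$, and the bound follows. #

**Proof of the Corollary to Theorem 2:** Give $z_{lt}$ the loading $E(f_tz_{lt})$. Its disturbance is then uncorrelated with $f_t$ and has covariance $E(n_tz_{lt})$ with $n_t$. In each row of the enlarged disturbance covariance matrix, delete the P entries belonging to the new variables and the P copies of each of the M largest original entries. What remains has absolute sum at most PR. The Gram matrix of the enlarged loadings is at least $PdN\,I\ge(d/2)P(N+1)I$. Thus Assumptions 1 to 3 hold with the stated parameters. #

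**Proof of Theorem 3:** The matrix $U=\tilde B\tilde B'-\hat B\hat B'+Z$ satisfies $\|U\|_{\max}\le C(\eta+\epsilon)\le\zeta$ if $K_1$ is large. By (A2), $\hat\Psi=\Psi-E$ with $\|E\|\le\mu$. Hence

$$\Psi\le\hat\Psi+\mu I\le\Psi+2\mu I,$$

and $J_2$ is convex.

We have $\mathrm{mse}(W)=\|O'B'W-I\|_F^2+\operatorname{tr}(W'\Psi W)$ and $|\hat B-BO|_\infty\le C\zeta$. For $|W|_1\le L$ it follows that

$$\mathrm{mse}(W)^{1/2}-C\zeta\le J_2(W)^{1/2}\le\mathrm{mse}(W)^{1/2}+\sqrt{2\mu}\,\|W\|_F+C\zeta .$$

Compare $\check W$ with the matrix WH constructed from $G_S$ in the proof of Theorem 2(a). Using (A5) and (3),

$$\ell(X\check W)^{1/2}\le\ell(G_S)^{1/2}+L\sqrt{2\mu/|S|}+C\zeta .$$

Square this, and use $\mu\le C(M\epsilon+R)$ and $\zeta^2\le C(\epsilon^2+R/|S|)$. #

**Proof of Theorem 4(a) and (b):** We take $\beta=0$, so that y carries no information. The factor will be a combination of latent shocks indexed by an unknown word ω. One part of the panel contains a subset which reveals the factor, but the distribution of that part hides ω. The other part depends on ω, but is too strongly correlated to determine it.

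*Parameters.* Let $p=\lceil5\log N\rceil$, $g=\lceil\log N\rceil$ and $\tau=1/(4\sqrt T)$. For (a), with A a large constant depending on γ, take

$$D=\lceil N^{\gamma/3}\rceil,\qquad q=1,\qquad s=\big\lceil A\sqrt{TN/(M\log N)}\,\big\rceil .$$

For (b), take

$$D=16,\qquad q=\big\lfloor M/(65pgD\sqrt T)\big\rfloor,\qquad s=\lceil m/(gq)\rceil .$$

In both cases 1/s is of order Δ. Let $c_3$ be a small absolute constant, fixed below. For large N we have $q\ge1$, $D\ge16$ and

(A6) $qgDs\le N,\qquad 65pqgD\sqrt T\le M,\qquad pgD\log N=o(\sqrt T)$,

(A7) $s^2\log D\ge32TN/M,\qquad s\ge16N/(c_3M),\qquad \sqrt{T/\log N}\le s\le CT^{3/2}$.

To check these in case (a), note that $M\ge N^\gamma\sqrt T$ gives $s\le2AN^{1-\gamma}$, and that $M\ge N\epsilon^2$ gives $AN/M\le s\le2AT$. In case (b), note that $m\le sgq\le2m$, that $s\ge p\sqrt{TN/M}\ge pN/M$, and that $s\le C(N/M)\sqrt T\log N$.

*The models.* All variables below are Gaussian and independent over time, and we omit the time index. Let h and $u_{aj}$, for $a\le s$ and $j\le D$, be independent standard normals. For $\omega\in\{1,\dots,D\}^s$ define the factor

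$$f_\omega=(1+1/s)^{-1/2}\Big(h+s^{-1}\sum_{a=1}^su_{a\omega_a}\Big).$$

Take $\nu=gDs$ indices, and assign g of them to each pair (a, j). For an index i assigned to (a, j), put

$$w_i=h+u_{aj}+e_i .$$

The vector e is independent of (h, u) and has covariance $I+\Theta$. Here Θ is symmetric, with zero diagonal and $\|\Theta\|\le1/2$.

The first $q\nu$ variables of the panel consist of q copies of each $w_i$. Divide the remaining variables into at most 2N/M clusters of size at most M. Every variable in cluster l equals $f_\omega+z_l$, where the $z_l$ are further independent standard normals. Finally, add an independent standard normal to each of the N variables, and divide each by 2. Assumptions 1 and 3 then hold, and $\Psi\ge I/4$.

The loading of $w_i$ on $f_\omega$ is $\bar b_i=(1+1/s)^{1/2}$ if i is assigned to a pair $(a,\omega_a)$. Otherwise it is $\bar b_i=(1+1/s)^{-1/2}$. Put

$$\theta_{il}=\bar b_i\bar b_l-1\in\{-1/(s+1),\,0,\,1/s\}.$$

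If i and l are assigned to different pairs, the covariance between the disturbances of $w_i$ and $w_l$ is $\Theta_{il}-\theta_{il}$.

*A prior on Θ.* Draw the entries $\Theta_{il}$, for $i<l$, independently from the laws $\pi_{\theta_{il}}$ of Lemma 5. Here $\delta\nu=32pgD\sqrt T$. By the Chernoff bound, with probability at least $1-\nu e^{-\delta\nu/3}=1-o(1)$, every row has at most $2\delta\nu$ off-diagonal entries with $\Theta_{il}\ne\theta_{il}$. In that case each of the first $q\nu$ rows of Ψ has at most $q(g+2\delta\nu)\le M$ non-zero entries, by (A6). The other rows have at most M by construction. Thus Assumption 2 holds with $R=0$.

We next use the matrix Bernstein inequality (Tropp, J. A. (2012)). It states that independent, centred, symmetric ν×ν matrices $Y_j$ with $\|Y_j\|\le\tau$ and $\|\sum EY_j^2\|\le V$ satisfy

$$P\Big(\Big\|\sum Y_j\Big\|\ge t\Big)\le2\nu\exp\big(-t^2/(2V+2\tau t/3)\big).$$

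Here we may take $V=\nu\delta\tau^2=2pgD/\sqrt T$. By (A6), $P(\|\Theta\|>1/4)\le N^{-4}$ for large N. The same bound holds if any of the entries are instead drawn from $\pi_0$ or set to zero. To define the law of e for every draw, we replace Θ by zero when $\|\Theta\|>1/2$.

*The prior hides ω.* Give the statistician the complete sample paths of h, u, e, the cluster variables $f_\omega+z_l$ and the added noise. These determine X without reference to ω. Let $P_\omega$ be their law under the prior. Let $\bar P_\omega$ be their law when every entry of Θ is drawn from $\pi_0$. The two laws differ only in the distribution of e, which is independent of the rest.

Change the laws of the entries of Θ one at a time. At each step, condition on the other entries. Except with probability $N^{-4}$, the matrix that they form has norm at most 1/4. In that case no replacement by zero occurs, and Lemma 6 applies. The total variation distance between $P_\omega$ and $\bar P_\omega$ is therefore at most

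$$N^2(2^{-p}+N^{-4})=o(1).$$

Under $\bar P_\omega$, only the cluster variables depend on ω. If ω and ω′ differ in H positions, the correlation ϱ between $f_\omega$ and $f_{\omega'}$ satisfies $1-\varrho=H/(s(s+1))$. Conditioning on (h, u) gives the Kullback–Leibler bound

(A8) $\mathrm{KL}(\bar P_\omega,\bar P_{\omega'})\le\dfrac T2\cdot\dfrac{2N}M\cdot2(1-\varrho)\le\dfrac{2TN}{Ms}$.

*Reduction to testing.* A Hamming ball of radius s/4 contains at most $2^sD^{s/4}\le D^{s/2}$ words. We can therefore choose a set $\mathcal W$ of $\lfloor\min(D^{s/2},e^{c_3T})\rfloor$ words, any two of which differ in at least s/4 positions. For each such pair, $1-\varrho^2\ge1/(8s)$.

The squared sine of the angle between the sample paths of $f_\omega$ and $f_{\omega'}$ is $1-\varrho^2$ times the ratio of a $\chi^2_{T-1}$ variable to a $\chi^2_T$ variable. This ratio is at least 1/4, except with probability $2e^{-c_4T}$ for an absolute constant $c_4$. Fix $c_3=c_4/3$. Then, with probability $1-o(1)$, all pairs in $\mathcal W$ have squared sine at least $1/(32s)$.

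On this event, if $\ell(\bar F)<1/(128s)$, then the true word is the one whose factor path makes the smallest angle with $\bar F$. Fano's inequality bounds the average probability of identifying the word by $(\max\mathrm{KL}+\log2)/\log|\mathcal W|$. By (A7) and (A8), this is at most 1/4 for large N. Hence, for some ω,

$$\bar P_\omega\big(\ell(\bar F)\ge1/(128s)\big)\ge3/4-o(1).$$

The same bound holds under $P_\omega$. The prior gives probability $1-o(1)$ to matrices Θ which have norm at most 1/2 and for which Assumption 2 holds. So the bound also holds for one fixed Θ of this kind.

*The good subset.* In this model let S consist of all copies of the $w_i$ assigned to the pairs $(a,\omega_a)$. It has sgq elements, which is at least m in case (b). Its loadings are equal and at least 1/2, and $\|\Psi_S\|/|S|\le C/s$.

The shocks u enter its disturbances through $u_{a\omega_a}-s^{-1}\sum_{a'}u_{a'\omega_{a'}}$, and these terms sum to zero over a. The average disturbance over S therefore has variance at most $1/(sg)$. By Lemma 4 and (A7), with probability $1-o(1)$ the subset S is admissible and

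$$\ell(G_S)\le C\big(s^{-2}+\epsilon^4+(sg)^{-1}\big)\le C/(s\log N).$$

Since 1/s is of order Δ, this proves (a) and (b). #

**Proof of Theorem 4(c):** Again take $\beta=0$. Let $h_1$ and $h_2$ be standard normals with correlation $\sqrt{1-R/N}$. Divide the variables into two sets $S_1$ and $S_2$ whose sizes differ by at most one. For $i\in S_j$ put $x_i=(h_j+\xi_i)/2$, where the $\xi_i$ are independent standard normals.

For each $j=1,2$, this panel is a factor model with factor $h_j$. The absolute row sums of its disturbance covariance matrix are at most $(1+R)/4\le R$, so the assumptions hold with $M=0$.

With probability $1-o(1)$, the sample paths of $h_1$ and $h_2$ have squared sine at least $R/(4N)$. Any estimate then has error at least $R/(16N)$ with respect to one of them. So for one value of j this happens with probability at least $1/2-o(1)$. In that model, Lemma 4 shows that with probability $1-o(1)$ the set $S_j$ is admissible and

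$$\ell(G_{S_j})\le C(1/N+\epsilon^4)\le CR/(N\log N).\quad\#$$
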